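# The Worst-Case Cost of Controlling Asynchronous Imitation Dynamics on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents who copy their highest-earning neighbor can be steered to a desired strategy $A$ by rewarding selected agents for playing it. We ask how expensive the best such scheme can be, on connected networks of $n$ agents with payoffs in $[-1,1]$ and at least one initial $A$-player. For arbitrary heterogeneous payoffs, per-game rewards that sum to at most $66n$ always suffice. Sharp results hold when all agents play the same fixed game, in which both strategies earn a positive payoff against $A$. The worst-case payout per round, over networks with degrees at most $\Delta$, is then $(c/4+o(1))\,n\ln^2\Delta$ as $\Delta\to\infty$, where $c$ is the payoff of the undesired strategy against $A$. This law covers coordination games, snowdrift games and prisoner's dilemmas alike. For the same games, the worst-case mean reward vanishes as $n\to\infty$ if and only if the prescribed minimum degree grows faster than $\ln n$. The upper bounds are achieved by a polynomial-time algorithm that needs only the network, one $A$-player and two bounds on the payoffs.

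## I. Introduction

Copying the most successful neighbor is one of the standard update rules for games on networks [1]. Riehl, Ramazi and Cao [2] posed the problem of driving such a network to a desired strategy $A$ with the smallest sum of targeted rewards. For *opponent-coordinating* agents, who earn more when their opponent matches their strategy, they proved that rewards offered at an equilibrium lead to a unique new equilibrium. On this basis they designed a greedy targeting algorithm. Sakhaei, Maleki and Ramazi [3] extended the approach to general coordinating populations. Both works assess the cost of targeting by simulation. Without coordination, the dynamics need not converge [4], and rewards in the networked prisoner's dilemma have been studied numerically [5], [6]. The simulations in [6] indicate that uneven degrees can make intervention much more expensive, and that poorly placed rewards can reduce cooperation.

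For best-response and threshold dynamics, general bounds on the cheapest successful incentives are known [7]–[10]. In those models an agent can be paid to switch. An imitator is different: a reward for $A$ has no effect on her while she plays $B$. The money has to go to a neighbor, who must then outearn every $B$-player she can see, and these may have far larger degrees than either of them. To our knowledge, it has not been asked how large the optimal cost can become as a result.

In this paper, we answer this question for two measures of cost. The first is the sum of the per-game rewards, which is the objective in [2]. The second is the total payout in a round in which all agents play $A$ against all their neighbors. We begin with a convergence criterion that does not rely on monotonicity. It leads to a control algorithm that also applies to non-coordinating agents, a case left for future work in [2]. We then construct equilibria on which no controller can do substantially better, even one who knows the payoffs and chooses the activation sequence.

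For a fixed common game in which both strategies earn a positive payoff against $A$, the two bounds meet. The worst-case payout on connected $n$-agent networks is $(c/4+o(1))\,n\ln^2 n$, where $c$ is the payoff of $B$ against $A$. The other three payoffs do not enter the leading term. For these games we also determine, up to constant factors, the worst-case sum of rewards in terms of the minimum and maximum degree, provided that their ratio is large. Finally, on connected geometric networks, the kind simulated in [2], a payout linear in $n$ suffices at every density, as long as $A$ earns a non-negative payoff against itself.

Several of our tools come from domination theory. Random selection followed by repair is the classical way to find small dominating sets [11]. Caro, West and Yuster [12] showed that requiring connectivity does not change the leading term of the resulting bound, and Alon [13] used random set systems to prove matching lower bounds. On regular networks of degree $\Delta$, these ideas point to a payout of order $n\ln\Delta$. The second logarithm and the constant $1/4$ arise from the interaction of many scales of degree.

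## II. Asynchronous Imitation with Targeted Rewards

We use the model of [2]. Let $\mathbb G=(\mathcal V,\mathcal E)$ be a connected simple undirected network with $n\ge2$ agents. Agent $i$ has neighbor set $\mathcal N_i$, degree $\deg_i$, and closed neighborhood $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. Throughout, $\delta$ and $\Delta$ are integers with
$$1\le\delta\le\deg_i\le\Delta<n\qquad\text{for all } i.$$
Given a reward $r_i\ge0$, the payoff matrix of agent $i$ is
$$\begin{pmatrix}a_i+r_i&b_i+r_i\\ c_i&d_i\end{pmatrix},\qquad a_i,b_i,c_i,d_i\in[-1,1].$$
Rows correspond to her own strategy and columns to her opponent's, both in the order $A,B$. The interval $[-1,1]$ only fixes the unit of payoff. Her total payoff $u_i$ is the sum over the games with all her neighbors.

At each time step one agent $i$ activates and takes the strategy of the highest earner in $\bar{\mathcal N}_i$. She keeps her strategy if both strategies attain the maximum. The activation sequence is arbitrary, except that it contains each agent infinitely often. The initial state $x(0)$ need not be an equilibrium, but it must contain an $A$-player, since otherwise no agent can ever switch.

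An $A$-player collects her reward once per neighbor, so her *payment* is $p_i=r_i\deg_i$. We specify rewards and payments interchangeably. We say that $r$ *converts* the network if, under every reward vector $r'\ge r$ and every activation sequence, the network reaches the absorbing state in which all agents play $A$. The optimal *sum of rewards* and the optimal *payout* are
$$R^*=\inf\sum_i r_i,\qquad P^*=\inf\sum_i p_i,$$
where the infima run over converting vectors. Thus $R^*$ is the optimal value of the targeted reward control problem [2, Problem 2].

**Problem 1** (Worst-case cost of targeted control). Given $n$, $\delta$ and $\Delta$, how large can $P^*$ and $R^*$ be?

Most of our upper bounds use the following assumption.

**Assumption 1.** The controller knows numbers $a,c\in[0,1]$ such that $a_i\ge a$ and $c_i\le c$ for all $i$.

Since one may take $a=0$ and $c=1$, the only restriction on the game is that $a_i\ge0$. The signs of the payoffs matter here, because on an irregular network, adding a constant to all payoffs changes the dynamics.

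## III. Convergence without Coordination

With general payoffs, agents may switch back and forth many times. We therefore track only a growing set of agents who are certain to end up playing $A$.

**Definition 1.** Let $S\subset\mathcal V$, $j\in S$ and $i\in\mathcal N_j\setminus S$. Agent $j$ *secures* $i$ given $S$ if, in every state in which all of $S$ plays $A$, agent $j$ earns strictly more than every $B$-player in $\bar{\mathcal N}_i$.

**Proposition 1.** Suppose that the agents are ordered as $v_1,\dots,v_n$, where $v_1$ initially plays $A$ and $p_{v_1}>2\Delta$. Suppose also that for each $m\ge2$, some agent secures $v_m$ given $\{v_1,\dots,v_{m-1}\}$. Then the rewards convert the network.

*Proof:* The hypotheses are preserved when rewards increase, so it suffices to prove convergence under the given rewards. While $v_1$ plays $A$ she earns more than $\Delta$, and no $B$-player earns more than $\Delta$. Hence she never switches. Suppose that $v_1,\dots,v_{m-1}$ all play $A$ from some time on. Then $v_m$ chooses $A$ at each of her later activations, and there is at least one such activation. The result follows by induction. ∎

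We will use two tests for securing an agent. For a nonempty proper subset $S$ of $\mathcal V$ and an agent $i$, define
$$T(S)=\max_{v\notin S}\deg_v,\qquad \mu(S)=\max_{v\in\mathcal V}|\mathcal N_v\setminus S|,\qquad M_i=\max_{v\in\bar{\mathcal N}_i}\deg_v .$$
Neither $T(S)$ nor $\mu(S)$ increases when $S$ grows, and $\mu(S)\ge1$ by connectivity.

**Lemma 1.** Under Assumption 1, agent $j\in S$ secures $i\in\mathcal N_j\setminus S$ given $S$ if either
$$p_j+a\deg_j>cT(S)+4\mu(S)\tag{1}$$
or
$$p_j>2M_i.\tag{2}$$

*Proof:* Consider a state in which all of $S$ plays $A$. Each agent $v$ has $n^B_v\le\mu(S)$ neighbors playing $B$. Therefore
$$u_j=p_j+a_j\deg_j-(a_j-b_j)n_j^B\ge p_j+a\deg_j-2\mu(S).\tag{3}$$
Every $B$-player $v$ lies outside $S$, so
$$u_v=c_v\deg_v+(d_v-c_v)n_v^B\le cT(S)+2\mu(S).$$
This proves that (1) suffices. Under (2), we have $u_j\ge p_j-\deg_j>M_i$, whereas a $B$-player in $\bar{\mathcal N}_i$ earns at most $M_i$. ∎

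## IV. Control through Payoff Incentives

We construct the rewards in two stages. The first orders the agents and, at a cost linear in $n$, secures all of them except for certain *holdouts*. Each holdout is preceded in the order by almost all of her neighbors. The second stage uses this fact to let many holdouts share one well-paid neighbor. Assumption 1 is in force unless stated otherwise.

### A. Ordering the Agents

Fix $\varepsilon\in(0,1/4]$ and an initial $A$-player $v_1$. Agents are ordered by their entry into the set $S$ below.

> **Algorithm 1.** Start with $S=\{v_1\}$, $p_{v_1}=2\Delta+1$, and all other payments zero. While $S\ne\mathcal V$, compute $T=T(S)$ and $\mu=\mu(S)$, and perform the step that applies.
>
> *Expansion step, if $\mu\ge\varepsilon cT$.*
> 1. Choose $v$ with $|\mathcal N_v\setminus S|=\mu$, and a shortest path $y_0,\dots,y_\ell=v$ from $S$ to $v$. Here $\ell=0$ if $v\in S$.
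> 2. Add $cT+5\mu$ to the payment of each $y_h$ with $h\le3$ or $h=\ell$.
> 3. Add $3M_{y_{h+1}}$ to the payment of each $y_h$ with $4\le h<\ell$.
> 4. Insert $y_1,\dots,y_\ell$ into $S$ in this order, followed by the remaining neighbors of $v$.
>
> *Holdout step, if $\mu<\varepsilon cT$.* Choose $i\notin S$ with $\deg_i=T$. Declare $i$ a holdout, record $Q_i=\mathcal N_i\cap S$, and insert $i$ into $S$.

**Proposition 2.** The payments of Algorithm 1 total at most $(42+5/\varepsilon)n$, and every holdout $i$ satisfies $|Q_i|\ge(1-\varepsilon)\deg_i$. If the payments are increased so that every holdout $i$ has some $j\in Q_i$ with
$$p_j+a\deg_j\ge\kappa\deg_i,\qquad\text{where }\kappa=(1+4\varepsilon)c,\tag{4}$$
then they convert the network.

*Proof:* Each step enlarges $S$, so the algorithm terminates. We first verify the hypothesis of Proposition 1. In an expansion step, $y_h$ secures $y_{h+1}$ by (1) if $h\le3$, and by (2) otherwise. Agent $v$ then secures her remaining neighbors by (1). In a holdout step,
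$$|Q_i|\ge T-\mu\ge(1-\varepsilon)\deg_i,$$
and (4) implies (1) because $\kappa T>cT+4\mu$.

It remains to add up the payments. The initial payment is at most $2n$. Line 2 of an expansion step pays at most five agents, each at most $(5+1/\varepsilon)\mu$. The step inserts at least $\mu$ agents into $S$. Hence all executions of line 2 together cost at most $(25+5/\varepsilon)n$.

Line 3 costs $3\sum_{h=5}^{\ell}M_{y_h}$. Call an agent *remote* if her distance from $S$ is at least 3. For $5\le h\le\ell$, let $W_h$ be the neighbor set of an agent of largest degree in $\bar{\mathcal N}_{y_h}$, so that $|W_h|=M_{y_h}$. Each member of $W_h$ is within distance 2 of $y_h$. Before the step, her distance from $S$ therefore lies between $h-2$ and $h+2$. It follows that she belongs to at most five of the sets $W_h$, that she is remote before the step, and that she is not remote after it. An agent ceases to be remote at most once, so all executions of line 3 together cost at most $15n$. ∎

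### B. Covering the Holdouts

To treat both measures of cost together, we assign a price $\omega_j\ge0$ to each unit paid to agent $j$. The choice $\omega_j=1$ gives the payout, and $\omega_j=1/\deg_j$ gives the sum of rewards. Define
$$L_j=\max\{1,\tfrac a2\deg_j\},\qquad\lambda_j=1+\ln(\Delta/L_j),$$
and, for $x>0$,
$$\varphi(x)=\min_{\tau\ge0}\,(\tau x+e^{-\tau})=\begin{cases}x\,(1+\ln(1/x)),&x\le1,\\ 1,&x\ge1.\end{cases}\tag{5}$$
The function $\varphi$ is nondecreasing, and $\varphi(\gamma x)\le\gamma\varphi(x)$ for $\gamma\ge1$.

**Proposition 3.** Condition (4) can be met for all holdouts by additional payments of total price at most
$$\frac{\kappa}{1-\varepsilon}\sum_j\omega_j\deg_j\,\varphi(\lambda_j/\deg_j).$$

*Proof:* Discard the holdouts for which (4) holds with zero payments. Since $\kappa\le2$, each remaining holdout $i$ satisfies $L_j\le\deg_i\le\Delta$ for every $j\in Q_i$.

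Let $\tau_j$ attain the minimum in (5) at $x=\lambda_j/\deg_j$. Choose independent random variables $Y_j\in\{0\}\cup[L_j,\Delta]$ with
$$\Pr(Y_j\ge D)=\min\Big\{1,\frac{\tau_j}{(1-\varepsilon)D}\Big\},\qquad L_j\le D\le\Delta .$$
Integrating the tail over $[0,L_j]$ and $[L_j,\Delta]$ gives
$$\mathbb E\,Y_j\le\frac{\tau_j\lambda_j}{1-\varepsilon}.\tag{6}$$
Add $\kappa Y_j$ to the payment of each agent $j$.

Call a remaining holdout $i$ *missed* if $Y_j<\deg_i$ for all $j\in Q_i$. By independence, the bound $|Q_i|\ge(1-\varepsilon)\deg_i$, and convexity of the exponential,
$$\Pr(i\text{ is missed})\le\exp\Big(-\frac1{|Q_i|}\sum_{j\in Q_i}\tau_j\Big)\le\frac1{|Q_i|}\sum_{j\in Q_i}e^{-\tau_j}.$$
For each missed holdout $i$, add $\kappa\deg_i$ to the payment of an agent of lowest price in $Q_i$. Now (4) holds for all holdouts. The expected price of the repair for $i$ is at most
$$\frac{\kappa}{1-\varepsilon}\sum_{j\in Q_i}\omega_je^{-\tau_j}.$$
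Agent $j$ lies in at most $\deg_j$ of the sets $Q_i$. Together with (6), this bounds the expected total price by
$$\frac{\kappa}{1-\varepsilon}\sum_j\omega_j\big(\tau_j\lambda_j+\deg_je^{-\tau_j}\big),$$
which is the claimed expression. Some outcome costs no more than the expectation. ∎

The randomness can be removed. Rounding each $Y_j$ down to an integer does not change which holdouts are missed, and leaves at most $\Delta+1$ possible values. Once some of the variables are fixed, the probability of missing a given holdout is still an explicit product. We can therefore fix the variables one at a time without increasing the conditional expected price. After the numbers $\tau_j$ are evaluated, this takes polynomially many arithmetic operations.

### C. The Resulting Cost

For $\varepsilon\le1/4$ we have $(1+4\varepsilon)/(1-\varepsilon)\le1+7\varepsilon$. Propositions 2 and 3 thus give the main result of this section.

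**Theorem 1.** Under Assumption 1, for all prices $\omega_j\ge0$ and every $\varepsilon\in(0,1/4]$, there are converting payments with
$$\sum_j\omega_jp_j\le\Big(42+\frac5\varepsilon\Big)n\max_j\omega_j+(1+7\varepsilon)\,c\sum_j\omega_j\deg_j\,\varphi(\lambda_j/\deg_j).\tag{7}$$
They can be computed in polynomial time. They depend on the payoffs only through $a$ and $c$, and on the initial state only through the choice of one $A$-player.

**Corollary 1.** The following bounds hold on every connected network with an initial $A$-player.

1. For arbitrary payoffs in $[-1,1]$, we have $R^*\le66n$.
2. If Assumption 1 holds with $a>0$, and $\Lambda=\ln(2e\Delta/a)$, then
$$P^*\le\Big(\frac c4\Lambda^2+21\Lambda+45\Big)n.$$
3. If Assumption 1 holds with $c=0$, then $P^*\le42n$.

*Proof:* 1) Run the construction with $a=0$, $c=1$, $\varepsilon=1/4$ and $\omega_j=1/\deg_j$. Since $\varphi\le1$, the rewards sum to at most $65n$. The inequality $a_j\ge a$ was used only in (3). Raising every $r_j$ by 1 adds $\deg_j$ to the payoff of an $A$-playing agent $j$, which restores the lower bound in (3) for all $a_j\ge-1$.

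2) Here $\lambda_j\le\Lambda-\ln\deg_j$. Taking $\tau=\ln\deg_j$ in (5) gives
$$\deg_j\,\varphi(\lambda_j/\deg_j)\le(\Lambda-\ln\deg_j)\ln\deg_j+1\le\frac{\Lambda^2}4+1.\tag{8}$$
Now apply (7) with $\omega_j=1$ and $\varepsilon=1/(4\Lambda)$, noting that $\Lambda\ge1$.

3) There are no holdout steps, and line 2 of an expansion step costs at most $25\mu$. The count in Proposition 2 becomes $2n+25n+15n$. ∎

## V. Networks That Are Expensive to Control

The product in (8) is largest for degrees near $\sqrt\Delta$. This suggests looking for networks in which agents of that degree must convert holdouts at all larger scales of degree. We carry out the construction for a general minimum degree.

In this section and in Sections VI-A and VI-B, all agents have the same payoffs $a,b,c,d\in[-1,1]$.

**Proposition 4.** Fix a game with $a,c>0$, and fix $\eta\in(0,1/20]$. There is a constant $K\ge3$ with the following property. Suppose that $n>\Delta$ and that $\lambda=\ln(\Delta/\delta)$ satisfies $\lambda\ge K$ and $\delta/\lambda\ge K$. Then some connected $n$-agent network with degrees in $[\delta,\Delta]$ has an equilibrium $x(0)$, containing an $A$-player, for which
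$$\sum_ip_i\ge(1-8\eta)\,c\,n\,\lambda\ln\frac\delta\lambda,\qquad\sum_ir_i\ge(1-9\eta)\,c\,n\,\frac\lambda\delta\ln\frac\delta\lambda\tag{9}$$
whenever the rewards lead from $x(0)$ to the all-$A$ state under at least one activation sequence.

The proof uses a set system that is hard to hit. The next lemma is a version, for partitions, of the standard random construction [13].

**Lemma 2.** Let $\eta\in(0,1/20]$ and $q=\lceil4/\eta\rceil$. For every sufficiently large integer $f$, a set $U$ of size $qf$ has $f$ partitions, each into $q$ classes of size $f$, such that any subset meeting all classes of all the partitions has more than $(1-\eta)q\ln f$ elements.

*Proof:* Choose $f$ ordered partitions independently and uniformly. Put $h=\lfloor(1-\eta)q\ln f\rfloor$, which is at most $f$ for large $f$. A fixed set $X$ of size $h$ avoids the first class of a given partition with probability
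$$\prod_{m=0}^{h-1}\Big(1-\frac f{qf-m}\Big)\ge\Big(1-\frac1{q-1}\Big)^h\ge e^{-h/(q-2)}\ge f^{-1+\eta/2}.$$
The last step uses $(1-\eta)/(1-2/q)\le1-\eta/2$. Hence $X$ meets all $f$ first classes with probability at most $\exp(-f^{\eta/2})$. There are at most $(qf)^h=\exp(O(\ln^2f))$ choices of $X$. For large $f$, some choice of partitions therefore admits no set of size $h$ that meets all classes, and so no smaller one. ∎

*Proof of Proposition 4:* We choose the parameters, build the network, analyze its dynamics, and then count the payments.

*Step 1: Parameters.* Let $q$ be as in Lemma 2, and set
$$s=\Big\lfloor\frac{(1-\eta)\lambda}\eta\Big\rfloor,\qquad f=\Big\lceil\frac\delta s\Big\rceil,\qquad N=\lceil(1-\eta)n\rceil,$$
$$D_t=\frac{2\delta}c(1+\eta)^t,\qquad t=0,\dots,s.$$
These definitions give $f\ge\eta\delta/\lambda\ge\eta K$, $sf+1\le\delta+\lambda/\eta$ and $D_s\le(2/c)\Delta e^{-\eta\lambda}$. Moreover, $s$ and $\delta$ tend to infinity with $K$. So for $K$ large enough, Lemma 2 applies to $f$, and
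$$\eta s\ge(1-2\eta)\lambda,\qquad\ln f\ge(1-\eta)\ln(\delta/\lambda),\tag{10}$$
$$\delta\le sf+1\le(1+\eta)\delta,\qquad f\le\eta^2\delta,\qquad2\delta\le D_s\le\frac{\eta a\Delta}{20q}.\tag{11}$$
For $1\le t\le s$, put $z_t=\lceil D_t/f\rceil$ and $g_t=\lfloor N/(qfz_t)\rfloor$. By (11), we have $D_t\le fz_t\le(1+\eta)D_t$ and $N/(qfz_t)\ge1/\eta$. Consequently,
$$g_t\ge(1-\eta)^2\frac N{qD_t}.\tag{12}$$

*Step 2: The network.* Begin with $N$ agents, called *supporters*. For each level $t=1,\dots,s$, do the following.

- Divide the supporters into $g_tqf$ cells, with sizes between $z_t$ and $2z_t$. This is possible because $g_tqfz_t\le N\le2g_tqfz_t$.
- Group the cells into $g_t$ blocks of $qf$ cells, and label the cells of each block bijectively by $U$.
- For each block and each class of each partition in Lemma 2, create a new agent, called a *holdout of level $t$*. Join her to all supporters in those cells of the block whose labels belong to the class.

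A holdout of level $t$ has degree between $D_t$ and $4D_t$. Every supporter is adjacent to exactly $f$ holdouts of each level. The total number of holdouts is
$$\sum_{t=1}^s g_tqf\le\sum_{t=1}^s\frac{Nf}{D_t}\le\frac{nf}{\eta D_0}\le\frac{\eta n}2 .$$

At least $\eta n/4$ of the $n$ agents remain. Place them on a ring, and join each to the $\lceil\delta/2\rceil$ nearest agents on either side. Finally, divide the supporters into groups with sizes between $\lceil\Delta/4\rceil$ and $2\lceil\Delta/4\rceil$. Join all members of each group to a ring agent, the *anchor* of the group, using distinct anchors for distinct groups. By (11), $\eta n/4$ exceeds both $\delta+2$ and $4n/\Delta$, so the ring is large enough for these steps.

The network is connected. Supporters have degree $sf+1$, and ring agents have degree between $\delta$ and $\delta+3+\Delta/2$. By (11), all degrees lie in $[\delta,\Delta]$. In the state $x(0)$, the holdouts play $B$ and everyone else plays $A$.

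*Step 3: Dynamics.* We claim that supporters and ring agents never switch, whatever the rewards and the activation sequence. Suppose that they all play $A$ at some time. Ring agents then see only $A$-players. Each supporter sees an anchor, who earns at least $a\Delta/4$. Every $B$-player is a holdout and earns at most $4D_s<a\Delta/4$. The claim follows by induction on time.

As long as she plays $B$, a holdout of level $t$ therefore earns at least $cD_t$. A supporter $j$ never earns more than $p_j+2\delta$. So the holdout can switch only if one of her neighbors satisfies
$$p_j>\theta_t,\qquad\text{where }\theta_t=cD_t-2\delta.$$
Note that $0=\theta_0<\theta_1<\dots<\theta_s$. In particular, $x(0)$ is an equilibrium when no rewards are offered.

*Step 4: Payments.* Suppose that the network reaches the all-$A$ state, and let $n_t$ be the number of supporters with $p_j>\theta_t$. In each block of level $t$, the labels of the cells containing such a supporter must meet every class of every partition. By Lemma 2 and (12),
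$$n_t\ge g_t(1-\eta)q\ln f\ge(1-\eta)^3\frac{N\ln f}{D_t}.$$
Since $\theta_t-\theta_{t-1}=\eta cD_t/(1+\eta)\ge(1-\eta)\eta cD_t$, we obtain
$$\sum_{j\text{ supporter}}p_j\ge\sum_{t=1}^s(\theta_t-\theta_{t-1})\,n_t\ge(1-\eta)^4\,cN\,\eta s\ln f .$$
By (10), this is at least $(1-\eta)^6(1-2\eta)\,cn\lambda\ln(\delta/\lambda)$, which gives the first bound in (9). The second follows because supporters have degree at most $(1+\eta)\delta$. ∎

## VI. Worst-Case Cost of Targeted Reward Control

We can now answer Problem 1. For a fixed common game, let $\bar P(n,\Delta)$ be the largest value of $P^*$ over connected $n$-agent networks with degrees at most $\Delta$, and over initial states containing an $A$-player. Define $\bar R(n,\delta,\Delta)$ in the same way from $R^*$, with degrees restricted to $[\delta,\Delta]$.

### A. Total Payout

**Theorem 2.** For every fixed common game with $a>0$ and $c>0$,
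$$\bar P(n,\Delta)=\Big(\frac c4+o(1)\Big)\,n\ln^2\Delta\qquad\text{as }\Delta\to\infty,$$
uniformly in $n>\Delta$. The same holds if the initial state is required to be an equilibrium. In particular, the worst case over all connected $n$-agent networks is $(c/4+o(1))\,n\ln^2n$.

*Proof:* The upper bound is part 2 of Corollary 1. For the lower bound, take $\delta=\lceil\sqrt\Delta\,\rceil$ in Proposition 4. Then both $\lambda$ and $\ln(\delta/\lambda)$ equal $(1/2+o(1))\ln\Delta$, and $\eta$ can be chosen arbitrarily small. ∎

Both sign conditions matter. If $a\ge0$ and $c\le0$, the payout is at most $42n$ by part 3 of Corollary 1. If instead $a,b<0$, it can be quadratic. To see this, take a complete network of $n/2$ agents playing $A$, and attach one $B$-playing leaf to each. A leaf can switch only if its neighbor is paid at least $\min\{|a|,|b|\}\,n/2-1$.

Theorem 2 also separates imitators from best responders. Take a coordination game with $a>c>0$ and $d>b$, played by best responders on a complete network with one initial $A$-player. When the $m$-th new agent first adopts $A$, at most $m$ of her neighbors play $A$. She therefore needs a payment of at least $(d-b)(n-1-m)-(a-c)m$, and the payout is of order $n^2$ (compare [10]). Imitators playing the same game need only $O(n\ln^2n)$ on every connected network.

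### B. Sum of Rewards and Network Connectivity

The simulations in [2] show the mean reward falling as networks become denser. The next result identifies how much connectivity is needed to guarantee this.

**Theorem 3.** Fix a common game with $a>0$ and $c>0$, and write $\lambda=\ln(\Delta/\delta)$.

1. There are positive constants $\lambda_0,C_1,C_2$, depending only on the game, such that
$$C_1\,n\,\varphi(\lambda/\delta)\le\bar R(n,\delta,\Delta)\le C_2\,n\,\varphi(\lambda/\delta)\qquad\text{whenever }\lambda\ge\lambda_0 .$$
2. If $\lambda\to\infty$ and $\delta/\lambda\to\infty$, then
$$\bar R(n,\delta,\Delta)=(c+o(1))\,n\,\frac\lambda\delta\ln\frac\delta\lambda .$$
3. For $\delta=\delta(n)$, we have $\bar R(n,\delta,n-1)=o(n)$ if and only if $\delta/\ln n\to\infty$.

*Proof:* Put $C=\ln(2e/a)$, so that $\lambda_j\le\lambda+C$ for every agent $j$. Theorem 1 with $\omega_j=1/\deg_j$ gives, for $\lambda>0$,
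$$R^*\le\Big(42+\frac5\varepsilon\Big)\frac n\delta+(1+7\varepsilon)\Big(1+\frac C\lambda\Big)c\,n\,\varphi(\lambda/\delta).$$
Since $\delta\varphi(\lambda/\delta)\ge\min\{\delta,\lambda\}$, this proves the upper bound in part 1. Taking $\varepsilon$ arbitrarily small proves the upper bound in part 2. The lower bound in part 2 is Proposition 4.

For the lower bound in part 1, let $K$ be the constant of Proposition 4 for $\eta=1/20$, and take $\lambda_0\ge K$.

*Case 1: $\delta\ge K\lambda$.* Then $\ln(\delta/\lambda)\ge1$, and (9) gives $\bar R\ge(c/4)\,n\,\varphi(\lambda/\delta)$.

*Case 2: $\delta<K\lambda$.* Set
$$\delta'=\max\{\delta,\lceil2K^2\rceil\},\qquad\Delta'=\lfloor\delta'e^{\delta'/K}\rfloor .$$
We have $\Delta'\le\Delta$. If $\delta'=\delta$, this follows from $\delta/K<\lambda$. Otherwise $\Delta'$ is a constant, and it suffices to take $\lambda_0$ large. The number $\lambda'=\ln(\Delta'/\delta')$ lies between $\delta'/(2K)$ and $\delta'/K$, so $\lambda'\ge K$ and $K\le\delta'/\lambda'\le2K$. Proposition 4, applied to $\delta'$ and $\Delta'$, gives $\bar R\ge cn/(4K)$. This suffices because $\varphi\le1$.

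For part 3, suppose first that $\delta/\ln n\to\infty$. Since $\lambda_j\le1+\ln n$, Theorem 1 with $\varepsilon=1/4$ gives $\bar R=o(n)$. Otherwise $\delta=O(\ln n)$ along a subsequence. There $\lambda=(1+o(1))\ln n$, so $\varphi(\lambda/\delta)$ stays bounded away from zero, and part 1 applies. ∎

In particular, the linear bound in part 1 of Corollary 1 is optimal up to its constant, even for networks with minimum degree of order $\ln n$.

### C. Geometric and Sparse Networks

We now return to heterogeneous payoffs. A network is *geometric* if its agents are points in the plane, and two agents are adjacent exactly when their distance is at most a given radius. On such networks both logarithms disappear.

**Proposition 5.** Under Assumption 1, every connected network satisfies $P^*\le62n+\frac92|\mathcal E|$. Every connected geometric network satisfies $P^*\le85n$ and $R^*\le85n/\delta$.

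*Proof:* Run Algorithm 1 with $\varepsilon=1/4$, with one change. Whenever it would declare a holdout $i$, perform lines 2–4 of an expansion step with $v=i$, along a single edge from $S$ to $i$. Such an edge exists because $\deg_i=T>\mu$. This pays two agents $cT+5\mu\le\frac94\deg_i$ each. By (1), it secures $i$ and all her remaining neighbors. The other steps still cost at most $62n$, by the count in Proposition 2.

Let $I$ be the set of agents treated in this way. No two of them are adjacent, since treating $i$ inserts all of $\mathcal N_i$ into $S$. By Proposition 1,
$$P^*\le62n+\frac92\sum_{i\in I}\deg_i ,$$
and the sum is at most $|\mathcal E|$. In a geometric network, among any six neighbors of an agent, two subtend an angle of at most $60^\circ$ at that agent and are therefore adjacent. So each agent has at most five neighbors in $I$, and the sum is at most $5n$. Finally, $R^*\le P^*/\delta$. ∎

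The mean reward on connected geometric networks is thus $O(1/\delta)$, which is consistent with the decline observed in [2]. Theorem 3 shows that this behavior does not extend to general networks.

## VII. Concluding Remarks

We have determined how expensive targeted control of imitating agents can be on connected networks. A bounded mean reward suffices for all bounded payoffs, with no coordination assumption. For a common game in which both strategies earn a positive payoff against $A$, the worst-case payout is asymptotically $(c/4)\,n\ln^2\Delta$. In the extremal networks, this amount is spent on a small fraction of the agents, each of whom is already surrounded by $A$-players. This is why only the payoff of $B$ against $A$ appears in the constant.

These are worst-case results, and they do not imply that our rewards are close to optimal on each individual network. It would be useful to know which approximation ratios can be achieved efficiently. A second open question concerns the budgeted problem of [2]: what fraction of the agents can always be converted when the budget falls short of the amount in Theorem 2?
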